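# Closure under minimization forces generic analyticity on the Levi-Civita field and related fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\mathcal N$ be a complete, real closed, non-Archimedean extension of $\mathbb R$ with Archimedean skeleton group, such as the Levi-Civita field. We study classes of continuous functions on boxes that contain the polynomials and are closed under sums, products, polynomial substitution and taking the infimum over some of the variables. Over $\mathbb R$, all continuous functions form such a class. We prove that over $\mathcal N$ every member of such a class is analytic on a dense open set. On the unit cube of $\mathcal N^n$, it is the sum of a power series on the whole infinitesimal neighborhood of each real point outside a set of Hausdorff dimension at most $n-1$. This bound is sharp, and a local converse holds. The result covers the continuous functions definable in any definably complete expansion of $\mathcal N$. For data in such a class, we deduce that a generically perturbed constrained problem on a box is either infeasible or has a unique global minimizer.

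*Mathematics Subject Classification.* 26E30, 12J25, 03C64, 90C31.

*Key words and phrases.* Non-Archimedean calculus, extreme value theorem, value functions, analyticity, definable completeness.

## 1. INTRODUCTION

This paper asks how smooth a function on a non-Archimedean field must be if the optimization problems built from it are to have optimal values. We begin with some terminology.

**Definition 1.1.** An element $x$ of an ordered field extension of $\mathbb R$ is *at most finite* if $|x|\le k$ for some $k\in\mathbb N$, and *infinitely large* otherwise. It is *infinitely small* if $|x|<1/k$ for all $k\ge1$; this includes $0$. An at most finite $x$ is infinitely close to a unique real number $\operatorname{st}x$. For $a\in\mathbb R^n$, the *monad* $\mu(a)$ is the set of points infinitely close to $a$.

Throughout, $\mathcal N$ is a real closed non-Archimedean extension of $\mathbb R$ which is complete in the order topology and has Archimedean skeleton group. The last condition says that $x^k\to0$ for every infinitely small $x$. The Levi-Civita field $\mathcal R$ is the basic example. These are the real closed fields among those considered in [15]; on the others, even polynomials need not attain their extrema.

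We fix an infinitely small $d>0$. We write $|x|$ for the maximum norm, $t_+=\max\{t,0\}$, $I=[0,1]\subset\mathcal N$ and $\mathbb I=I\cap\mathbb R$. A *box* is a product of intervals $[a_i,b_i]\subset\mathcal N$ with $a_i<b_i$. A function is *analytic* on an open set if, near each point, it is the sum of a power series whose terms tend to $0$ in the order topology.

Shamseddine and Zeidan [15] derived second order optimality conditions over $\mathcal N$ from a strengthened notion of differentiability. These conditions do not address the existence of a minimum, and the following example of theirs shows the difficulty.

**Example 1.2.** The function $x-\operatorname{st}x$ is bounded on $[-1,1]$ and has derivative $1$ everywhere. Its values are the infinitely small numbers, so it has no infimum.

One therefore has to choose a class of functions to work with. We make no smoothness assumption, and ask only that optimal values exist and can be used as data for further problems.

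**Definition 1.3.** An *optimization class* $\mathcal C$ assigns to every box $B$, of any dimension, a set $\mathcal C(B)$ of continuous functions $B\to\mathcal N$, subject to the following conditions.

- (C1) $\mathcal C(B)$ is a ring containing the polynomials with coefficients in $\mathcal N$.
- (C2) If $F\in\mathcal C(B)$ and $A:B'\to B$ is a polynomial map, then $F\circ A\in\mathcal C(B')$.
- (C3) If $F\in\mathcal C(B\times B')$, then $\inf_{y\in B'}F(x,y)$ exists in $\mathcal N$ for every $x\in B$ and defines a member of $\mathcal C(B)$.

The infima need not be attained. Over $\mathbb R$, these conditions hold for the class of all continuous functions and for the class of Lipschitz functions.

**Example 1.4.** An expansion of the ordered field $\mathcal N$ is *definably complete* if every nonempty bounded definable subset of $\mathcal N$ has a supremum. Equivalently, continuous definable functions satisfy the intermediate value theorem. In such a structure, continuous definable functions attain their minima on nonempty closed bounded definable sets [10].

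Applying this to $|x-y|$ on $\{|F(x)-F(y)|\ge\epsilon\}$ shows that a continuous definable $F$ on a box is uniformly continuous. Hence these functions form an optimization class. In particular, so do the continuous semialgebraic functions.

Such classes need not have the finiteness properties of o-minimal geometry. The structure $(\mathcal R,2^{\mathbb Z}d^{\mathbb Q})$ satisfies van den Dries' complete axioms for $(\mathbb R,2^{\mathbb Z})$ [3], so it is definably complete. The distance to $2^{\mathbb Z}d^{\mathbb Q}$ has infinitely many isolated zeros in $I$.

Our main result, Theorem 4.1, states that *every member of every optimization class over $\mathcal N$ is analytic on a dense open set*. On $I^n$, it is given by one power series on all of $\mu(a)$, for every real $a$ outside a set of Hausdorff dimension at most $n-1$. Theorem 4.2 gives the local converse.

In Section 5 we return to constrained optimization. For data in an optimization class, a generically perturbed feasible problem on a box has a unique global minimizer. If this point is interior and the data have second order Taylor expansions there, it satisfies the sufficient conditions of [15].

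Earlier work shows that power series are *sufficient* for a global calculus. Shamseddine [14] proved the extreme value theorem for a class of power series in one variable on $\mathcal R$. The o-minimality theorems of Lipshitz and Robinson [8], Cluckers, Lipshitz and Robinson [2], and Cluckers and Lipshitz [1] give it in several variables. Our theorem shows that, locally and off a nowhere dense set, power series are also *necessary* for Definition 1.3.

The closest necessity result known to us is due to Fornasiero and Hieronymi [4]. In a definably complete field that defines no discrete subring, they show that a continuous definable function is $C^p$ on a dense open set, which may depend on $p$. To reach analyticity we must control all orders on one neighborhood. This requires ruling out, for instance, a closed bounded discrete set that meets every monad of $I$. The dichotomy of [4] does not exclude such sets.

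Section 3 rules them out by showing that oscillation inside too many monads would produce a logarithm, which $\mathcal N$ cannot carry. We borrow the coding of numbers by their positions in successive subdivisions from [4, Section 4], which builds on [6]. The use of difference quotient sets, products and projections comes from [5]. Theorem 3.6 is an analogue of results for expansions of the real field in [5, 7]. Those arguments can use infinitely many sets of a definable family together. Ours must work inside a single finite set, and Lemma 3.4 is what makes this possible.

## 2. OPTIMIZATION CLASSES AND DIFFERENCE QUOTIENTS

In this section we collect the elementary properties of optimization classes and reduce analyticity to a bound on difference quotients.

**Lemma 2.1.** *Let $\mathcal C$ be an optimization class. Its members are bounded and uniformly continuous, and $\mathcal C$ is closed under $\max$, $\min$ and suprema over some of the variables. The uniform limits of members of $\mathcal C$ form an optimization class.*

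*Proof.* Boundedness and closure under suprema follow from (C3) applied to $\pm F$. Also, $\min\{F,G\}=\inf_{t\in I}(tF+(1-t)G)$.

For $F\in\mathcal C(B)$, the function
$$\omega(t)=\sup_{x,y\in B}|F(x+t(y-x))-F(x)|$$
belongs to $\mathcal C(I)$ and vanishes at $0$. Let $c$ be the center of $B$ and $\rho$ half its shortest side. Suppose that $0<t\le1$ and $|x-x'|\le t\rho$. Then $y'=c+(1-t)(x-x')/t$ lies in $B$, and $x'+t(y'-x')=x+t(c-x)$. Hence $|F(x)-F(x')|\le2\omega(t)$. Since $\omega$ is continuous, $F$ is uniformly continuous.

The last assertion follows from boundedness, the completeness of $\mathcal N$ and the inequality $|\inf F-\inf G|\le\sup|F-G|$. □

From now on $\mathcal C$ is a fixed optimization class. By Lemma 2.1 we may enlarge it and assume that it is closed under uniform limits.

**Remark 2.2.** Membership in some optimization class is a concrete property of a single function. For a uniformly continuous $f$ on a box $B$, it means that all nested optimal values
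$$\inf_{y_1}\,\sup_{y_2}\,\inf_{y_3}\cdots\ Q\big(x,y,f(A_1(x,y)),\dots,f(A_k(x,y))\big)$$
exist. Here the variables range over boxes, $Q$ is a polynomial, and the $A_i$ are polynomial maps into $B$. Indeed, if they exist, these functions of $x$ are uniformly continuous and satisfy (C2) and (C3). They also form a ring: use disjoint bound variables and, for products, first add constants to make the innermost expressions positive.

The next lemma replaces the mean value theorem. We write $D_hu(s)=(u(s+h)-u(s))/h$, and $D_{i,h}$ for the same operator acting on the $i$th variable.

**Lemma 2.3.** *Let $\alpha<\beta$, $h>0$ and $u\in\mathcal C([\alpha,\beta+h])$. If $D_hu\ge c$ on $[\alpha,\beta]$ and $c'<c$, then*
$$u(s)-u(\alpha)>c'(s-\alpha)\quad\text{for some }s\in(\beta,\beta+h].$$
*Consequently, if $|D_hu|\le c$ on $[\alpha,\beta]$ for arbitrarily small $h>0$, then $|u(\beta)-u(\alpha)|\le c(\beta-\alpha)$.*

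*Proof.* Put $v(s)=u(s)-c's$, $S=\sup v$ and $\eta=(c-c')h$. On $[\alpha,\beta]$ we have $v(s)\le v(s+h)-\eta\le S-\eta$. So any $s$ with $v(s)>S-\eta$ has the required properties. For the second assertion, apply the first to $\pm u$ and use continuity at $\beta$. □

By an *iterated difference quotient* of $f$ we mean a function $D_{i_1,h_1}\cdots D_{i_k,h_k}f$ with $k\ge0$ and all $h_j\in\{d,d^2,d^3,\dots\}$. There are countably many of them.

**Proposition 2.4.** *Let $a\in\mathbb R^n$. Suppose that $f:\mu(a)\to\mathcal N$ belongs to $\mathcal C$ on each box contained in $\mu(a)$, and that its iterated difference quotients take only at most finite values. Then $f$ is the sum, on all of $\mu(a)$, of a power series in $x-a$ with at most finite coefficients.*

*Proof.* Let $\mathcal A$ be the set of functions satisfying the hypotheses. It is closed under uniform limits and under $D_{i,h}$ for $h\in\{d,d^2,\dots\}$. Write $u=O(v)$ if $|u|\le\Omega v$ for every infinitely large $\Omega>0$. Such estimates are automatically uniform, since $\Omega=1/d$ serves for all of them. By Lemma 2.3, every $g\in\mathcal A$ satisfies
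$$g(x)-g(y)=O(|x-y|).\tag{2.1}$$

Fix $g\in\mathcal A$, $x\in\mu(a)$, a step $h$ and an infinitely small $t\neq0$. Put $u(s)=g(x+se_i)-sD_{i,h}g(x)$. By (2.1) for $D_{i,h}g$, we have $D_hu(s)=O(|t|)$ for $|s|\le|t|$. By (2.1) for $g$, the function $u$ changes by $O(h)$ over a distance at most $h$. Applying Lemma 2.3 to $\pm u$ between $0$ and $t$, we get
$$g(x+te_i)-g(x)-tD_{i,h}g(x)=O(t^2+h).\tag{2.2}$$

With $t=\sqrt h$, this gives $D_{i,h}g-D_{i,h'}g=O(\sqrt h)$ for steps $h'\le h$. Thus $D_{i,h}g$ converges uniformly, as $h\to0$, to a function $\partial_ig\in\mathcal A$. Let $h\to0$ in (2.2), change one coordinate at a time, and use (2.1) for the $\partial_ig$. For infinitely small $v$ we obtain
$$g(x+v)-g(x)-\partial_vg(x)=O(|v|^2),\qquad\text{where }\partial_v=\sum_iv_i\partial_i.\tag{2.3}$$

Now fix an infinitely small $v\ne0$ and $k\ge1$, and put
$$R(t)=f(a+tv)-\sum_{j<k}\frac{t^j}{j!}\partial_v^jf(a),\qquad 0\le t\le2.$$
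By (2.3), all derivatives $R^{(j)}$ exist and belong to $\mathcal C$, and $D_hR^{(j)}\to R^{(j+1)}$ uniformly on $I$. Moreover, $R^{(j)}(0)=0$ for $j<k$, and $R^{(k)}=O(|v|^k)$. Applying Lemma 2.3 $k$ times yields $R(1)=O(|v|^k)$.

Since $|v|^k\to0$, it follows that $f(a+v)=\sum_j\partial_v^jf(a)/j!$. The $j$th term is a homogeneous polynomial of degree $j$ in $v$ with at most finite coefficients. □

The same proof works with any point of $\mu(a)$ as center and with any member of $\mathcal A$. So $f$ and its partial derivatives are analytic on $\mu(a)$.

## 3. CAPTURED FAMILIES OF REAL SETS

The aim of this section is Theorem 3.8, which says that a member of $\mathcal C$ can cross a given interval of values in only a small set of monads. We prove it by studying the real functions and sets that one member of $\mathcal C$ can approximate.

Convergence of compact real sets refers to the Hausdorff metric, and $\dim$ denotes Hausdorff dimension. Boundaries are taken relative to $\mathbb I^n$. For compact $X\subset\mathbb I^n$, put $\delta_X=\min\{1,\operatorname{dist}(\cdot,X)\}$, with $\delta_\emptyset=1$.

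**Definition 3.1.** A family $\Phi$ of continuous functions $\mathbb I^n\to\mathbb R$ is *captured* if there are a box $B$ and a single $F\in\mathcal C(B\times I^n)$ with the following property. For every $\phi\in\Phi$ and every real $\eta>0$, some $p\in B$ satisfies
$$|F(p,x)-\phi(\operatorname{st}x)|\le\eta\quad\text{for all }x\in I^n.$$
A family of compact sets $X\subset\mathbb I^n$ is captured if the family of the functions $\delta_X$ is. A single set is captured if it forms a captured family by itself.

In the next lemma, each operation is applied to arbitrary members of given captured families, and with arbitrary real coefficients.

**Lemma 3.2.** *The real polynomials of bounded degree form a captured family. Moreover, the following operations produce captured families.*

(i) *For functions: uniform limits, linear combinations, products, $\max$, $\min$, adding or permuting variables, and minimizing over some variables.*

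(ii) *Passing from functions to their zero sets.*

(iii) *For sets: limits, binary unions, intersections and products, images and preimages under affine maps between unit cubes, and boundaries.*

(iv) *For finite sets $Z\subset\mathbb I$: forming $Y=\{z\in Z^k:\Theta(z,\lambda)\}$, with $\lambda\in\mathbb R^l$. Here $\Theta$ is a fixed formula built from polynomial inequalities, logical connectives and quantifiers ranging over $Z$. One may also take the image of $Y$ under a fixed rational map of $(z,\lambda)$, whenever this map is defined on $Y$ and takes $Y$ into a unit cube.*

*Proof.* All real coefficients lie in $[-1/d,1/d]$, so they can be included among the parameters $p$. The first assertion and (i) then follow from Definition 1.3 and Lemma 2.1.

For (ii), let $X$ be the zero set of $\phi$. As the real number $\Lambda$ tends to infinity,
$$\min\Big\{1,\ \min_y\big(|x-y|+\Lambda|\phi(y)|\big)\Big\}$$
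increases to $\delta_X(x)$. The convergence is uniform by Dini's theorem.

In (iii), limits are covered by (i). Unions, intersections, products and coordinate projections are zero sets of functions supplied by (i). Graphs of affine maps are zero sets of quadratic polynomials, which gives images and preimages. If $X\ne\emptyset,\mathbb I^n$, then
$$\{\delta_X=\eta\}\longrightarrow\partial X\quad\text{as }\eta\downarrow0.\tag{3.1}$$
In the two remaining cases, $\partial X=\emptyset=\{\delta_X=1/2\}$.

For (iv), use induction on $\Theta$. An inequality $Q\ge0$ defines the zero set of $\min\{Q,0\}$, which we intersect with $Z^k$. Conjunction and existential quantification are covered by (iii). Because $Z$ is finite, $Z^k\setminus Y=Z^k\cap\{\delta_Y\ge\eta\}$ for small real $\eta>0$, which handles negation. Finally, the graph of a rational map on $Y$ is cut out by polynomial equations. □

The following proposition is the obstruction on which the section rests.

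**Proposition 3.3.** *The family of all continuous functions $\mathbb I\to\mathbb R$ is not captured.*

*Proof.* Suppose that it is. Then some $U\in\mathcal C(B\times I)$ captures the functions $\phi_k(x)=\min\{k,\log_2(1/x)\}$, $k\in\mathbb N$. We may assume $U\ge0$. Let $\Lambda\ge1$ be an upper bound for $U$, and put
$$W(p)=\max\Big\{0,\ \sup_{x\in I}\big(U(p,x/2)-U(p,x)\big)-2,\ \sup_{1/2\le x\le1}U(p,x)-2\Big\}.$$
If $U(p,\cdot)$ approximates $\phi_k$ within $1/2$, then $W(p)=0$ and $U(p,d)\ge k-1/2$. Therefore $\sup_p(U(p,d)-\Lambda W(p))$ is positive and infinitely large.

Choose $p$ that comes within $1$ of this supremum. Then $W(p)<1$. So $u=U(p,\cdot)$ satisfies
$$u(x/2)\le u(x)+3\ \text{ on }I,\qquad u\le3\ \text{ on }[1/2,1],$$
and $u(d)$ is infinitely large. Since the skeleton group is Archimedean, there is $k\in\mathbb N$ with $u(d)^k>d^{-2}$.

Choose a real $z_0>0$ with $(1+3/z_0)^k\le3/2$, and put $C=(z_0+3)^k$. Then $(z+3)^k\le\frac32z^k+C$ for all $z\ge0$ in $\mathcal N$. Let $S=\sup_{x\in I}xu(x)^k$. For $x\le1/2$ we have
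$$xu(x)^k\le x\big(u(2x)+3\big)^k\le\tfrac34S+C,$$
and for $x\ge1/2$ we have $xu(x)^k\le3^k\le C$. Hence $S\le4C$. But $C$ is real, while $S\ge d\,u(d)^k>1/d$. □

The next lemma concerns real numbers only. From one sufficiently dense finite set, it extracts a chain of sets whose sizes and densities are bounded in advance. The *gaps* of a finite set are the intervals between its consecutive points.

**Lemma 3.4.** *Let $0<R_1<\dots<R_J$ be real numbers with $\sum_jR_j^{-1/12}\le1/10$. There is a real $\epsilon>0$ with the following property. Let $Z\subset\mathbb I$ be finite, contain $0$ and $1$, and have no gap longer than $\epsilon$. Then there are $s>0$ and a point $p_0$ of the set $P$ of left endpoints of gaps of length at least $s$, such that for each $j$ the set*
$$E_j=(0,1)\cap\Big\{\frac{p-p'}{q-q'}:\ p,p',q,q'\in P\cap[p_0-R_js,\,p_0+R_js],\ q\ne q'\Big\}$$
*has at most $(2R_j+1)^4$ elements and cuts $\mathbb I$ into intervals of length at most $16R_j^{-1/3}$.*

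*Proof.* Let $\nu(\sigma)$ be the number of gaps of length at least $\sigma$. Choose $s$ maximizing $\nu(s)s^{3/4}$. Then $s\le\epsilon$. With $\nu_0=\nu(s)=\#P$, we have
$$\int_0^t\nu(\sigma)\,\mathrm d\sigma\le4\nu_0s^{3/4}t^{1/4}\quad\text{for all }t>0.\tag{3.2}$$
For $t=\epsilon$ the integral equals $1$, so $\nu_0\ge1/(4\epsilon)$.

Let $R$ be one of the $R_j$. The $Rs$-neighborhood of $Z$ has measure $2Rs+\int_0^{2Rs}\nu$. By (3.2), at most $2+5\nu_0R^{-3/4}$ of the intervals $[iRs,(i+1)Rs)$, $i\in\mathbb Z$, meet $Z$. Discard the points of $P$ that lie in an interval containing fewer than $R^{2/3}$ points of $P$. Doing this for every $j$, always with the original set $P$, we discard at most
$$\sum_j\big(2R_j^{2/3}+5\nu_0R_j^{-1/12}\big)\le2\sum_jR_j^{2/3}+\frac{\nu_0}2$$
points. This is less than $\nu_0$ if $\epsilon$ is small. Let $p_0$ be a point that remains.

For $R=R_j$, let $m$ be the number of points of $P$ within $Rs$ of $p_0$. Distinct points of $P$ are at least $s$ apart, so $R^{2/3}\le m\le2R+1$. This bounds $\#E_j$.

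Given $c\in\mathbb I$, the $m^2$ values $p-cq$ formed from these points lie in an interval of length $4Rs$. So two distinct pairs satisfy
$$|p-p'-c(q-q')|\le\frac{4Rs}{m^2-1}\le8R^{-1/3}s<s.$$
This forces $q\ne q'$, and hence $(p-p')/(q-q')$ is within $8R^{-1/3}$ of $c$. Taking for $c$ the midpoint of an interval cut out by $E_j$ finishes the proof. □

**Proposition 3.5.** *No captured family contains a sequence of finite sets converging to $\mathbb I$.*

*Proof.* Suppose that such a sequence exists. We may add $0$ and $1$ to each of its sets. We shall show that all nonempty compact subsets of $\mathbb I^2$ form a captured family.

*Step 1: a fixed formula.* Let $Z$ be a set in the sequence. Given $s$ and $p_0$, define $P$ as in Lemma 3.4. Let $E$ be the set of all quotients $(p-p')/(q-q')$ in $(0,1)$ formed from points of $P$. The *height* of $e\in E$ is the least $t$ such that $e$ can be formed from points within $t$ of $p_0$. List $E$ as $e_1,\dots,e_N$ by increasing height, breaking ties by size.

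The points $e_1,\dots,e_i$ cut $(0,1)$ into open intervals, the *cells of level $i$*. The point $e_i$ splits one cell of level $i-1$. Call the longer part *major* and the other part *minor*; in case of a tie, the left part is major.

Let $\theta,\xi,\zeta\in(0,1)\setminus E$. Call $i$ *marked* if $\theta$ lies in the minor part created by $e_i$. If $(\alpha,\beta)$ is the cell of level $i$ containing $\xi$, let $\pi_i(\xi)=(\xi-\alpha)/(\beta-\alpha)$ be the relative position of $\xi$ in it. Put
$$V=\{(\pi_i(\xi),\pi_i(\zeta)):\ i\text{ is marked}\}.$$

Represent the elements of $E\cup\{0,1\}$ by quadruples from $Z$. Then membership in $P$, the order of the list, the endpoints of cells and the marking are all expressed by fixed formulas as in Lemma 3.2(iv). Hence the sets $V$, for all $Z,s,p_0,\theta,\xi,\zeta$, form a captured family.

*Step 2: choice of scales.* Let $(u_1,v_1),\dots,(u_L,v_L)\in\mathbb I^2$ and a real $\eta\in(0,1)$ be given. We shall bring $V$ within $\eta$ of this set of points.

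Put $\ell_0=1$. Choose $R_1<\dots<R_{2L}$ successively, so large that $\sum_jR_j^{-1/12}\le1/10$ and $16R_j^{-1/3}\le\ell_{j-1}/4$, where
$$M_j=(2R_j+1)^4+1,\qquad\ell_j=\eta\,4^{-M_j}\ell_{j-1}.$$
Choose $Z$, $s$ and $p_0$ by Lemma 3.4. Then $E_j=\{e_1,\dots,e_{N_j}\}$ for some $N_j$; put $N_0=0$. There are at most $M_j$ cells of level $N_j$, and each has length at most $\ell_{j-1}/4$.

*Step 3: choice of $\theta$.* We select nested cells, one of each level, so that the cell of level $N_j$ has length at least $\ell_j$. Suppose that this has been done up to level $N_{j-1}$.

If $j$ is odd, keep the major part whenever the current cell is split. At level $N_j$ the length is at least $2^{-M_j}\ell_{j-1}\ge\ell_j$.

If $j$ is even, the same rule would reduce the length from at least $\ell_{j-1}$ to at most $\ell_{j-1}/4$. So at some step it would discard a minor part of length at least $\ell_{j-1}/(2M_j)$. Keep the minor part at that step, and the major part at all other steps. At level $N_j$ the length is at least $2^{-M_j}\ell_{j-1}/(2M_j)\ge\ell_j$.

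After level $N_{2L}$, keep major parts only, and take $\theta$ in the last cell. There are then exactly $L$ marked indices $i_1,\dots,i_L$, with $N_{2k-1}<i_k\le N_{2k}$.

*Step 4: choice of $\xi$ and $\zeta$.* We construct open intervals $(0,1)=J_0\supset J_1\supset\dots\supset J_L$, where $J_k$ has length at least $\ell_{2k}$.

There are at most $M_{2k}$ cells of level $i_k$, and each has length at most $\ell_{2k-2}/4$. Those contained in $J_{k-1}$ therefore have total length at least $\ell_{2k-2}/2$. One of them has length at least $\ell_{2k-2}/(2M_{2k})$. Let $J_k$ consist of the points of this cell whose relative position differs from $u_k$ by less than $\eta$. Its length is at least $\eta\,\ell_{2k-2}/(2M_{2k})\ge\ell_{2k}$.

Any $\xi\in J_L\setminus E$ satisfies $|\pi_{i_k}(\xi)-u_k|<\eta$ for all $k$. Choose $\zeta$ in the same way for the $v_k$. Then $V$ is within $\eta$ of the given set.

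*Step 5: conclusion.* By passing to limits, the family of all nonempty compact subsets of $\mathbb I^2$ is captured. If $\Gamma$ is the graph of a continuous $\phi:\mathbb I\to\mathbb I$, then $\min_y(y+\Lambda\delta_\Gamma(x,y))$ increases uniformly to $\phi(x)$ as $\Lambda\to\infty$. After rescaling, the family of all continuous functions on $\mathbb I$ is captured. This contradicts Proposition 3.3. □

We shall use three standard facts about a compact set $X\subset\mathbb R^n$. They are the product, projection and slicing theorems; see [9, Chapters 8–10].

- (F1) $\dim X^k\ge k\dim X$.
- (F2) If $\dim X>1$, then some orthogonal projection of $X$ to a line has positive measure.
- (F3) If $n\ge2$ and $\dim X>n-1$, then in some direction the lines that meet $X$ in a set of positive dimension do not form a null set.

**Theorem 3.6.** (i) *A limit of nowhere dense sets from a captured family is nowhere dense.*

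(ii) *A captured nowhere dense set $X\subset\mathbb I^n$ satisfies $\dim X\le n-1$.*

*Proof.* (i) Otherwise, after restricting to a subcube and rescaling, we have a captured sequence of nowhere dense sets $X_k\to\mathbb I^n$. We use induction on $n$.

If $n=1$, the sets $\{\delta_{X_k}=\eta\}$, $0<\eta<1$, are finite. By (3.1) they tend to $X_k$ as $\eta\downarrow0$. This contradicts Proposition 3.5.

Let $n\ge2$. Divide $\mathbb I$ into $K$ equal closed intervals $J_j$, and let $Y_{k,j}$ be the projection of $X_k\cap(\mathbb I^{n-1}\times J_j)$ to $\mathbb I^{n-1}$. For each $j$ we have $Y_{k,j}\to\mathbb I^{n-1}$.

The sets $\bigcup_j\partial Y_{k,j}$ are nowhere dense and form a captured family. Pass to a subsequence along which they converge or are all empty. By the induction hypothesis, some open cube $U$ misses them for all large $k$. For large $k$, the connected set $U$ also meets every $Y_{k,j}$, so it lies in every $Y_{k,j}$.

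Fix such a $k$. By the Kuratowski–Ulam theorem, the fiber of $X_k$ over some point of $U$ is nowhere dense. This fiber meets every $J_j$. All fibers of all the $X_k$ form one captured family, so letting $K\to\infty$ contradicts the case $n=1$.

(ii) First, every captured nowhere dense set is Lebesgue null. Otherwise its magnifications at a density point would converge to the whole cube, contrary to (i).

Let $n=1$ and suppose that $\dim X>0$. By (F1) and (F2), there are $k$ and an affine map $A:\mathbb I^k\to\mathbb I$ such that $A(X^k)$ has positive measure. This set is captured, so it has interior. But it is the limit of the finite sets $A(\{\delta_X=\eta\}^k)$, contrary to (i).

Let $n\ge2$. Since $X$ is null, almost every line in any given direction meets $X$ in a set that is nowhere dense in the line. By the case $n=1$, that set has dimension zero. Now (F3) gives the result. □

We now return to functions on $\mathcal N$. For $u\in\mathcal C(I^n)$, put
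$$X(u)=\{\operatorname{st}y:\ y\in I^n,\ u(y)_+\text{ is infinitely small}\}.$$

**Lemma 3.7.** *The set $X(u)$ is compact. If $F\in\mathcal C(B\times I^n)$, then the sets $X(F(p,\cdot))$, $p\in B$, form a captured family.*

*Proof.* The function $Tu(x)=\min\{1,\inf_y(|x-y|+u(y)_+)\}$ is $1$-Lipschitz with values in $I$. Hence $\phi(a)=\operatorname{st}Tu(a)$ is continuous on $\mathbb I^n$, and $Tu(x)-\phi(\operatorname{st}x)$ is infinitely small for all $x\in I^n$. The zero set of $\phi$ is $X(u)$. For $u=F(p,\cdot)$, the function $Tu(x)$ belongs to $\mathcal C$ jointly in $(p,x)$. Apply Lemma 3.2(ii). □

**Theorem 3.8.** *Let $g\in\mathcal C(I^n)$ and let $s<t$ in $\mathcal N$. The points $a\in\mathbb I^n$ whose monad contains both a point where $g\le s$ and a point where $g\ge t$ lie in a compact set of dimension at most $n-1$.*

*Proof.* We may assume $s=-1$ and $t=1$. The points in question lie in the captured set $X=X(1-g)\cap X(1+g)$. By Theorem 3.6(ii), it suffices to show that $X$ is nowhere dense. Suppose not. After restricting to a subcube and rescaling, we have $X=\mathbb I^n$.

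By uniform continuity, choose $\delta\in(0,1]$ in $\mathcal N$ such that $|g(x)-g(y)|\le1$ whenever $|x-y|\le\delta$. For $b\in I^n$ and $r\in I$, put $g_{b,r}(y)=g((1-r)b+ry)$. These functions include the rescalings of $g$ to all subcubes of $I^n$.

Fix a positive integer $K$ and divide $I^n$ into $K^n$ equal cubes $Q_j$. The function
$$m(b,r)=\min_j\min\Big\{\sup_{Q_j}g_{b,r},\ \sup_{Q_j}(-g_{b,r})\Big\}$$
belongs to $\mathcal C$. Since $X=\mathbb I^n$, we have $m(b,1)\ge7/8$. By the choice of $\delta$, we have $m(b,r)\le1/2$ for $r\le\delta$.

Let $S=\sup(m(b,r)-r/4)$, so that $S\ge5/8$. Choose $(b,r)$ such that $c=m(b,r)$ satisfies $c-r/4>S-\delta/16$. Then $c>1/2$, so $r>\delta$. It follows that
$$m(b',r')\le S+\frac r8<c-\frac r{16}\quad\text{for all }b'\in I^n\text{ and }0\le r'\le\frac r2.\tag{3.3}$$

Put $X_\pm=X\big((c\mp g_{b,r})/r\big)$. By the definition of $c$, both sets meet every $Q_j$.

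On the other hand, $X_+\cap X_-$ contains no real cube. Suppose that it contains one, of side $\sigma\le1/2$, and divide that cube into $K^n$ equal parts. The monad of the center of each part contains a point where $g_{b,r}\ge c-r/32$ and a point where $-g_{b,r}\ge c-r/32$. Hence $m(b',\sigma r)\ge c-r/32$ for the corresponding $b'$, contrary to (3.3).

Each connected set $Q_j\cap\mathbb I^n$ thus meets both $X_+$ and $X_-$ without being contained in both. So it meets the nowhere dense set $\partial X_+\cup\partial X_-$. As $K\to\infty$, these sets converge to $\mathbb I^n$.

The parameters $b,r,c,1/r$ stay in a box independent of $K$, because $g$ is bounded and $r>\delta$. By Lemmas 3.7 and 3.2, the sets $\partial X_+\cup\partial X_-$ therefore form one captured family. This contradicts Theorem 3.6(i). □

## 4. NECESSARY AND SUFFICIENT SMOOTHNESS CONDITIONS

We can now prove the *necessary* condition for membership in an optimization class.

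**Theorem 4.1.** *Let $\mathcal C$ be an optimization class over $\mathcal N$, and let $f\in\mathcal C(I^n)$ satisfy $|f|\le1$. There is a set $E\subset\mathbb I^n$, a countable union of compact sets of Hausdorff dimension at most $n-1$, such that for every $a\in\mathbb I^n\setminus E$ we have $\mu(a)\subset I^n$ and*
$$f(x)=\sum_\alpha c_\alpha(a)(x-a)^\alpha\quad\text{for all }x\in\mu(a),$$
*with at most finite coefficients $c_\alpha(a)\in\mathcal N$. Consequently, for every box $B$, every member of $\mathcal C(B)$ is analytic on a dense open subset of $B$.*

*Proof.* Each iterated difference quotient $g$ of $f$ belongs to $\mathcal C$ on $[0,1-\sqrt d]^n$. The map $x\mapsto(1-\sqrt d)x$ takes each monad onto itself. Apply Theorem 3.8 to all the functions $\pm g((1-\sqrt d)x)$ and to all pairs $(s,t)=(d^{-2q},d^{-3q})$ with $q$ a positive rational. Let $E$ be the union of the resulting countably many compact sets and the faces of $\mathbb I^n$.

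Fix $a\notin E$. We show, by induction on the order, that each iterated difference quotient takes only at most finite values on $\mu(a)$. This holds for $f$. Suppose that it holds for $g$, but that $D_{i,h}g(x)$ is infinitely large at some $x\in\mu(a)$. By symmetry, assume that this value is positive.

Since the skeleton group is Archimedean, $D_{i,h}g(x)\ge d^{-3q}$ for some rational $q>0$. As $a\notin E$, it follows that $D_{i,h}g>d^{-2q}$ throughout $\mu(a)$. Lemma 2.3 now gives $s\in(d^q,d^q+h]$ with
$$g(x+se_i)-g(x)>\tfrac12d^{-2q}s>\tfrac12d^{-q}.$$
Both points lie in $\mu(a)$, where $g$ is at most finite. This is a contradiction.

Proposition 2.4 yields the expansion. For the last assertion, divide the function by a bound for its absolute value and apply the result to every cube contained in $B$, rescaled to $I^n$. □

The condition is also *sufficient* locally. It cannot be sufficient on a prescribed box, since the function in Example 1.2 is analytic at every interior point.

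**Theorem 4.2.** *For a function $f:B\to\mathcal N$ on a box, the following are equivalent.*

(i) *Every box in $B$ contains a box on which $f$ belongs to some optimization class.*

(ii) *$f$ is analytic on a dense open subset of $B$.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). Conversely, a power series that converges near its center converges uniformly on a small box. On that box its sum is a uniform limit of polynomials. So it belongs to the uniform closure of the continuous semialgebraic functions, which is an optimization class by Example 1.4 and Lemma 2.1. □

Combining Theorem 4.1 with Example 1.4 gives the following result.

**Corollary 4.3.** *In any definably complete expansion of the ordered field $\mathcal N$, every continuous definable function on an open subset of $\mathcal N^n$ is analytic on a dense open subset of its domain.*

Theorem 4.1 also limits the real functions that can be continued to $\mathcal N$, by any method and even with an infinitely small error.

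**Corollary 4.4.** *Let $\phi:\mathbb I^n\to\mathbb R$ be bounded. Suppose that some member $f$ of an optimization class, defined on $I^n$, is infinitely close to $\phi$ at every real point. Then $\phi$ has Taylor expansions of all orders at every point outside a set of Hausdorff dimension at most $n-1$.*

*Proof.* By scaling and truncating, assume $|\phi|\le1$ and $|f|\le1$. Let $a\notin E$, and let $T$ be the Taylor polynomial of $f$ of degree $k$ at $a$. The function $u=(|f-T|-|x-a|^k)_+$ belongs to $\mathcal C$ and vanishes on $\mu(a)$. Hence the compact set $X(1-u/d)$ omits $a$, and $u(x)<d$ for all real $x$ near $a$. Taking standard parts gives $|\phi(x)-\operatorname{st}T(x)|\le|x-a|^k$ for these $x$. Since $k$ is arbitrary, the result follows. □

For instance, Cantor's function has no such continuation, because it is not differentiable at any point of the Cantor set.

**Example 4.5.** Let $r_1,r_2,\dots$ enumerate the rationals in $(0,1)$, and put
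$$f(x)=\sum_{k\ge1}d^k|x_1-r_k|,\qquad x\in I^n.$$
This is a uniform limit of continuous semialgebraic functions, so it belongs to an optimization class. On a monad $\mu(a)$ with $a_1=r_k$, it is the sum of $d^k|x_1-r_k|$ and an affine function. Thus the set $E$ in Theorem 4.1 may have to be dense, and the bound $n-1$ cannot be lowered.

**Remark 4.6.** Some restriction on the field is needed. On a hyperreal field, the internal continuous functions satisfy (C1)–(C3) and include nowhere differentiable functions. The proof also uses the nesting of infima and suprema allowed by (C3). We do not know whether the conclusion holds if only a single minimization is allowed in Remark 2.2.

## 5. CONSTRAINED OPTIMIZATION

In this section we apply Theorem 4.1 to value functions. Let $\mathcal C$ be an optimization class, let $B\subset\mathcal N^n$ be a box, and let $f,h_1,\dots,h_m,g_1,\dots,g_p\in\mathcal C(B)$. For $w=(c,u,v)\in\mathcal N^n\times\mathcal N^m\times\mathcal N^p$, consider the problem
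$$\text{minimize } f(x)+c\cdot x\quad\text{over }x\in B,\quad\text{subject to }h(x)=u,\ \ g(x)\le v.\tag{5.1}$$
We write $\|\cdot\|$ for the Euclidean norm.

Over $\mathbb R$, Spingarn and Rockafellar [13] proved that second order conditions hold generically for sufficiently smooth data. A semialgebraic version is given in [11]. The passage below from a quadratic minorant of the value function to an augmented Lagrangian inequality follows Rockafellar [12]. Over $\mathcal N$, the existence of a minimizer is part of the conclusion.

**Theorem 5.1.** *There is a dense open set $W\subset\mathcal N^{n+m+p}$ such that the set $W_0$ of those $w\in W$ for which (5.1) is feasible is open, and the following hold for $w\in W_0$.*

(i) *Problem (5.1) has a unique global minimizer $\xi$, which is an analytic function of $w$.*

(ii) *There are $\alpha\in\mathcal N^m$ and $\beta\in\mathcal N^p$, with $\beta_l\ge0$ and $\beta_l(g_l(\xi)-v_l)=0$, and there are $C,\tau>0$ in $\mathcal N$, such that*
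$$\mathcal L(x)+C\Delta(x)\ge\mathcal L(\xi)+\frac\tau2\|x-\xi\|^2\quad\text{for all }x\in B.\tag{5.2}$$
*Here $\mathcal L=f+c\cdot x+\alpha\cdot(h-u)+\beta\cdot(g-v)$ and*
$$\Delta=\sum_j(h_j-u_j)^2+\sum_{\beta_l>0}(g_l-v_l)^2+\sum_{\beta_l=0}(g_l-v_l)_+^2.$$

(iii) *Suppose also that $\xi$ is interior to $B$, and that the data have second order Taylor expansions at $\xi$ with remainders locally bounded by a constant times $\|x-\xi\|^3$. Then conditions (i)–(iv) of [15, Theorem 4.3] hold. That is, in addition to the conditions on $\beta$ above, $\nabla\mathcal L(\xi)=0$, and there are $\epsilon,\gamma>0$ such that $y^T\nabla^2\mathcal L(\xi)y\ge\gamma$ for all $y$ with $\|y\|=1$ satisfying*

- *$|\nabla h_j(\xi)y|<\epsilon$ for all $j$;*
- *$|\nabla g_l(\xi)y|<\epsilon$ whenever $\beta_l>0$;*
- *$\nabla g_l(\xi)y<\epsilon$ whenever $\beta_l=0$ and $g_l(\xi)=v_l$.*

*Proof.* It suffices to find a nonempty open set with these properties inside any given cube $Q$ of parameters. Let $r$ be the side of $Q$. Choose $M,\sigma>0$ with $M>|f(x)+c\cdot x|$ and $\sigma>|v_l-g_l(x)|$ for all $x\in B$, $w\in Q$ and $l$.

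Write $b=(u,v)$, and put $G(x,s)=(h(x),g(x)+s)$ for $s\in[0,\sigma]^p$. With $\Lambda=M/(dr)$, define
$$V(w)=\min\Big\{M,\ \inf_{x,s}\big(f(x)+c\cdot x+\Lambda|G(x,s)-b|\big)\Big\}.$$
Then $V\in\mathcal C(Q)$ and $|V|\le M$. By Theorem 4.1, there is a set $U=w_0+r\mu(0)\subset Q$ on which $V(w_0+ry)/M$ is a power series in $y$ with at most finite coefficients. Put $C_0=\Lambda/r$. For $w,w'\in U$ we then have
$$|V(w')-V(w)|\le\frac\Lambda2|w'-w|,\tag{5.3}$$
$$V(w')\ge V(w)+\nabla V(w)(w'-w)-C_0\|w'-w\|^2.\tag{5.4}$$

If (5.1) is feasible, then $V(w)<M$. Conversely, fix $w\in U$ with $V(w)<M$. This is an open condition, and we shall prove feasibility and (i)–(iii) under it. Write $\nabla V(w)=(\xi,-\alpha,-\beta)$ and $\lambda=(\alpha,\beta)$. Choose $0<\tau\le1/(2C_0)$ such that $\tau|x-\xi|\le dr$ on $B$.

Given $(x,s)$, put $z=G(x,s)-b$. If $|z|\le2dr$, then $w'=(c-\tau(x-\xi),\,b+z)$ lies in $U$, and
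$$V(w')\le f(x)+c\cdot x-\tau(x-\xi)\cdot x.$$
Together with (5.4), this gives, with $C=C_0$,
$$f(x)+c\cdot x+\lambda\cdot z+C\|z\|^2\ge V(w)+\frac\tau2\|x-\xi\|^2.\tag{5.5}$$
The terms other than $C\|z\|^2$ are bounded. So, after increasing $C$, inequality (5.5) also holds when $|z|>2dr$.

Choose $(x_k,s_k)$ such that the values $F_k=f(x_k)+c\cdot x_k+\Lambda|z_k|$ are less than $M$ and tend to $V(w)$. Then $|z_k|\le2dr$, and (5.3) gives
$$F_k-\Lambda|z_k|\ge V(c,b+z_k)\ge V(w)-\frac\Lambda2|z_k|.$$
Hence $z_k\to0$, and (5.5) implies $x_k\to\xi$. By continuity, $\xi$ is feasible and has objective value $V(w)$. For any feasible $x$ we can choose $s$ with $z=0$, so (5.5) shows that $\xi$ is the unique minimizer. Its coordinates are partial derivatives of $V$, and so they are analytic. This proves (i).

Next take $x=\xi$ and $s=v-g(\xi)+te_l$ in (5.5). We get $\beta_lt+Ct^2\ge0$ for all small $t>0$, and also for all small $t<0$ if $g_l(\xi)<v_l$. This gives the conditions on $\beta$, and hence $\mathcal L(\xi)=V(w)$. For arbitrary $x$, take $s_l=0$ if $\beta_l>0$, and $s_l=(v_l-g_l(x))_+$ otherwise. Then (5.5) becomes (5.2), which proves (ii).

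Finally, assume the hypotheses of (iii), and put $x=\xi+ty$ in (5.2), with $\|y\|=1$. As $t\downarrow0$, the quotient $\Delta(\xi+ty)/t^2$ tends to
$$\Delta_0(y)=\sum_j(\nabla h_j(\xi)y)^2+\sum_{\beta_l>0}(\nabla g_l(\xi)y)^2+\sum_{\beta_l=0,\ g_l(\xi)=v_l}(\nabla g_l(\xi)y)_+^2.$$
The first order terms in (5.2) give $\nabla\mathcal L(\xi)y\ge0$ for all such $y$, so $\nabla\mathcal L(\xi)=0$. The second order terms then give
$$y^T\nabla^2\mathcal L(\xi)y+2C\Delta_0(y)\ge\tau.$$
For the vectors $y$ described in (iii), we have $\Delta_0(y)\le(m+p)\epsilon^2$. It remains to take $\gamma=\tau/2$ and $\epsilon>0$ with $2C(m+p)\epsilon^2\le\tau/2$. □
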